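# The Cost of Differentiable Multilevel Optimization: Tight Bounds under Weak Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for $n$-level optimization must differentiate through $n-1$ nested best responses. We determine the cost of doing so for weakly coupled hierarchies, in which each level minimizes a ridge term plus an interaction bounded by an absolute constant. Suppose that the objectives are polynomials, each level has dimension at most $d$, and the influence of a decision halves every $r$ levels. We compute the hypergradient and the solution to accuracy $2^{-L}$ in polynomial time multiplied by $2^{O(r+\sqrt{rL\log 2d})}$, so the depth does not appear in the exponent. When each objective involves a bounded number of levels, we obtain the exponent
$$\Theta\big(\min\{n,\ L,\ \sqrt{rL\log 2d}\}\big),$$
which is optimal in all four parameters under the Exponential Time Hypothesis. The exact hypergradient is #P-hard, even for cubic objectives with the lower-level solution supplied. We also find the sharp growth rate of derivatives at which weak coupling stops guaranteeing convexity at every depth.

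## 1 Introduction

In multilevel optimization, $n$ decision makers act in turn, and each anticipates the optimal reactions of all who follow. The two-level case is Stackelberg's leader–follower game, now a standard model of hyperparameter tuning [7]. Deeper hierarchies appear when tuning is combined with adversarial training or pretraining [6, 17]. Gradient methods for these problems need the *hypergradient*, the total derivative of the top objective.

For two levels its cost is well understood. Implicit differentiation reduces it to one linear system [8], and both this approach and unrolling converge linearly when the lower-level iteration is a contraction [9].

Much less is known as $n$ grows. Sato et al. [17] differentiate an unrolled surrogate, with a cost bound containing the factor $n!\,d^{n-1}$. Gu and Chen [10] give an exact recursion, for which they report a cost of $O(d^3n^4)$ and a convergence bound containing $n^n$. As Section 2.2 explains, that operation count omits the cost of differentiating the lower-level Jacobians. Their analysis also assumes that every level stays convex once its followers are eliminated. It has thus remained open when deep hierarchies are convex, and when their gradients can be computed in time polynomial in the depth.

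We answer these questions for weakly coupled hierarchies. The coupling bound applies to each level separately and does not shrink with $n$.

- We give an algorithm that is polynomial in the depth and, for fixed memory $r$, subpolynomial in the inverse accuracy $1/\varepsilon$. Every objective may depend on every variable (Section 3, Theorem 4.1).
- We prove matching lower bounds under the Exponential Time Hypothesis (ETH). In particular, for inputs of length $s$ and large $\kappa$, the best exponent $\gamma$ in a running time $s^{\kappa}\varepsilon^{-\gamma}$ is $\Theta(r/\kappa)$. Exact differentiation is #P-hard (Theorem 4.2, Corollary 4.3).
- We show that gradient descent converges linearly at a rate independent of $n$. Convexity at every depth survives derivative growth $q^{m^2/2}$ in the order $m$ when $q<2^{1/r}$, and fails when $q>2^{1/r}$ (Section 4.2).

## 2 Background

### 2.1 Mathematical Formulation of Multilevel Optimization

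Logarithms are to base 2. Level $k$ chooses $x_k$ in the closed Euclidean ball $S_k\subset\mathbb R^{d_k}$ of radius $1/2$, and $d=\max_k d_k$. Its objective is
$$f_k(x)=\tfrac12\|x_k\|^2+\varphi_k(x_1,\dots,x_n).$$
Let $X_k(x_{\le k})$ be the full decision vector obtained when levels $k+1,\dots,n$ respond optimally. Thus $X_n$ is the identity, and
$$F_k=f_k\circ X_k,\qquad h_k(x_{<k})=\arg\min_{x_k\in S_k}F_k(x_{\le k}),\qquad X_{k-1}(x_{<k})=X_k\big(x_{<k},h_k(x_{<k})\big).\tag{1}$$
We call $F_k$ the *reduced objective* and write $\nabla_k$ for the gradient in $x_k$. The hypergradient at $a\in S_1$ is $\nabla F_1(a)$, and the solution is $x^*=X_0$.

### 2.2 Implicit Differentiation beyond Two Levels

The optimality condition of level $k$ contains the Jacobian of $X_k$. Differentiating that condition requires second derivatives of $X_k$, which require third derivatives of $X_{k+1}$, and so on.

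These terms cannot be dropped. Take scalar levels, $|c|\le 1/2$, and
$$\varphi_k=-x_{k+1}\quad(k<n),\qquad \varphi_n=-c\,x_1x_2\cdots x_n .$$
Then $h_k=c\,x_1\cdots x_{k-1}$ and $F_1'(0)=-c$. At $x_1=0$ all levels play zero, and no derivative of order less than $n$ of any objective at that point depends on $c$. In Algorithm 1 of [10], this work is hidden in the quantities $\partial f_2'/\partial x_i$, which the operation count treats as given.

### 2.3 Weakly Coupled Hierarchies

For an integer $r\ge1$, put $R_{kj}=2^{\lceil (k-j)/r\rceil}$ for $j<k$, and $R_{kj}=1$ for $j\ge k$.

**Definition 2.1.** A hierarchy has *coupling* $\delta$ and *memory* $r$ if each $\varphi_k$ is real at real points, and is holomorphic with $|\varphi_k|\le\delta$ on the complex domain $\{x:\|x_j\|<R_{kj}\text{ for all }j\}$. It is *weakly coupled* if this holds with $\delta=1/64$. It has *fan-in* $\Delta\ge1$ if each $\varphi_k$ involves at most $\Delta$ levels other than $k$.

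Memory $r$ says that the direct influence of a decision on later objectives halves every $r$ levels. Taking $r=n$ imposes no decay. For example, any losses bounded by $B$ on the domains above become weakly coupled after adding a ridge term of weight $64B$ and rescaling.

For computational statements, the $\varphi_k$ are rational polynomials listed monomial by monomial, with exponents in unary. The input also contains $r$ and a rational point $a$. We write $s\ge\sum_k d_k$ for its bit length and $\varepsilon=2^{-L}$ for the required accuracy, where $L\ge1$. Time means deterministic bit operations.

## 3 Gradient Algorithm for Deep Multilevel Optimization

We expand the hypergradient in a power series, compute that series for a few levels, and then extend the computation to arbitrary depth. All proofs are in Appendix A.

### 3.1 The Gradient as a Power Series

Place a *boundary* after each level $cr<n$, $c=1,2,\dots$, and give it a complex parameter $z_c$. A decision is multiplied by $z_c$ whenever a later objective reads it across that boundary:
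$$\psi_k(x;z)=\varphi_k(Z_{1k}x_1,\dots,Z_{k-1,k}x_{k-1},x_k,\dots,x_n),\qquad Z_{jk}=\prod_{c:\ j\le cr<k}z_c .$$
Give level $k$ a further parameter $t_k$, and replace (1) by the stationarity conditions
$$\Psi_k=\psi_k\circ X_k,\qquad h_k=-t_k\,(\nabla_k\Psi_k)(x_{<k},h_k),\qquad X_{k-1}=X_k(x_{<k},h_k).\tag{2}$$
Set $G(t,z)=\nabla_1\Psi_1(a;t,z)$.

**Lemma 3.1.** *For a weakly coupled hierarchy, (2) has a holomorphic solution on the polydisc $|t_k|,|z_c|<2$. On this polydisc $\|G\|\le1/32$, and $\nabla F_1(a)=a+G(\mathbf 1,\mathbf 1)$.*

Write $G=\sum g_{\beta,\alpha}t^\beta z^\alpha$. Cauchy's estimate for $\tau\mapsto G(\tau\mathbf 1,\tau\mathbf 1)$ gives
$$\Big\|G(\mathbf 1,\mathbf 1)-\sum_{|\beta|+|\alpha|\le L}g_{\beta,\alpha}\Big\|\le 2^{-L}.\tag{3}$$
The same error bound holds for the degree-$L$ truncation of $\tau\mapsto G(\tau\mathbf 1,\mathbf 1)$. The sum in (3) has too many terms to list, so we evaluate it implicitly.

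### 3.2 The Gradient of a Shallow Hierarchy

Let $\mathcal R$ be a commutative ring, and let the $t_k$ lie in an ideal $J$ with $J^{L+1}=0$. Consider a polynomial system $w=P(w)$ with coefficients in $J$. If $w\equiv w'\pmod{J^i}$, then $P(w)\equiv P(w')\pmod{J^{i+1}}$. The system therefore has exactly one solution in any commutative $\mathcal R$-algebra, and $L+1$ iterations from zero reach it.

It follows that (2) defines polynomial maps $h_k,X_k$ for any polynomials $\psi_k$ over $\mathcal R$. We call $X_0$ the *formal solution*. By uniqueness, this construction commutes with ring homomorphisms.

**Lemma 3.2.** *Suppose that the polynomials $\psi_k$ of an $m$-level problem are given by a division-free circuit of size $M$ over $\mathcal R$, where size counts variables, gates and outputs. Then the formal solution can be computed with $2^{O(m)}ML$ ring operations.*

The proof introduces adjoint variables one level at a time and never forms a derivative tensor.

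### 3.3 The Gradient of a Deep Hierarchy

**High-level idea.** In a term $t^\beta z^\alpha$, the exponent $\alpha_c$ counts the factors of earlier decisions carried across boundary $c$. Cut the hierarchy at every $\ell$-th boundary. Since $|\alpha|\le L$, one of the $\ell$ possible offsets has at most $p=\lfloor L/\ell\rfloor$ factors crossing its cuts in total.

For such terms we can store the response at each cut as a polynomial of degree $p$, at a cost of roughly $d^{\,p}$. Between cuts, Lemma 3.2 costs $2^{O(r\ell)}$. Balancing the two costs produces the square root.

Different terms need different offsets, and each term must be counted exactly once. Let $\ell=2^\nu$, and identify the residues modulo $\ell$ with the leaves of a complete binary tree. The *load* of a node is the sum of $\alpha_c$ over all $c$ whose residue lies below it. Start at the root and repeatedly move to the child of smaller load, going left on ties. The leaf $i(\alpha)$ reached in this way has load at most $|\alpha|/\ell$.

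For a fixed leaf $i$, split the residues into part $0$, which is $\{i\}$, and parts $1,\dots,\nu$, which are the subtrees branching off the path to $i$. The loads of these $\nu+1$ parts determine both $|\alpha|$ and whether $i(\alpha)=i$. When $i(\alpha)=i$, we say that these loads *select* $i$. Let $G_i(t,u_0,\dots,u_\nu)$ be $G$ with every $t_k=t$, and with $z_c=u_j$ when the residue of $c$ lies in part $j$.

**Lemma 3.3.** *The Taylor coefficients of $G_i$ of degree at most $p$ in $u_0$, and at most $L$ in each other variable, can be computed exactly in time*
$$\operatorname{poly}(s,L)\cdot 2^{O(r\ell+p\log 2d+\nu\log 2L)}.$$

**Algorithm 1: Computation of $\nabla F_1(a)$ to accuracy $2^{-L}$**

1. Let $\ell=2^\nu$, with $\nu\ge0$ minimal subject to $\ell\ge\min\{L,\sqrt{(L/r)\log 2d}\}$. Set $p=\lfloor L/\ell\rfloor$ and $g=a$.
2. For $i=0,\dots,\ell-1$:
   - Compute the coefficients of $G_i$ by Lemma 3.3.
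   - Add to $g$ the coefficient of every $t^mu_0^{j_0}\cdots u_\nu^{j_\nu}$ of total degree at most $L$ whose loads $(j_0,\dots,j_\nu)$ select $i$.
3. Return $g$.

## 4 Theoretical Analysis

### 4.1 Complexity of Calculating Gradients

**Theorem 4.1.** *For a weakly coupled polynomial hierarchy with memory $r$ and fan-in $\Delta$, the hypergradient $\nabla F_1(a)$ and every coordinate of $x^*$ can be computed to accuracy $2^{-L}$ in time*
$$\operatorname{poly}(s,L)\cdot 2^{O\left(\min\{\,n,\ \Delta L,\ r+\sqrt{rL\log 2d}\,\}\right)}.$$

Define
$$E=\min\{n,\ L,\ \sqrt{rL\log 2d}\}.$$
For bounded fan-in, the exponent in Theorem 4.1 is $O(E)$. Indeed, if $r\le L$ then $r\le\sqrt{rL}$, and if $r>L$ then $E=\min\{n,L\}$. For arbitrary fan-in, the exponent is $O(E)$ whenever $r\log 2d\le L$.

For the converse, call a CNF formula *restricted* if each clause has between one and three literals and each variable occurs between one and three times. Its *length* $N$ is the number of occurrences.

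**Theorem 4.2.** *Let $n,r,L\ge1$ and $d\ge8$. From any restricted formula of length $N\le E/100$, one can construct in time $\operatorname{poly}(N)\cdot d$ a weakly coupled hierarchy with the following properties.*

*(a) It has at most $n$ levels, dimension at most $d$, memory $r$, fan-in 2, and objectives of degree at most 3.*

*(b) At $x_1=0$, the lower-level solution is explicit, and $\nabla_k^2F_k=I$ there for every $k\ge2$.*

*(c) A $2^{-L}$-approximation of $F_1'(0)$ determines the number of satisfying assignments. A $2^{-L}$-approximation of $x_1^*$ determines whether there is one.*

We use two standard facts. Counting the satisfying assignments of a 3-CNF formula is #P-hard [20]. ETH implies that, for some $c>0$, 3-SAT with $M$ clauses cannot be decided in time $O(2^{cM})$ [11].

Replacing a variable by copies joined in a cycle of implications [19] makes a formula restricted. It preserves the count and at most triples the length. Under ETH there is therefore a constant $c_0\in(0,1]$ such that restricted formulas cannot be decided in time $O(2^{c_0N})$.

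**Corollary 4.3.** *Consider the hypergradient of weakly coupled polynomial hierarchies.*

*(a) Computing it exactly is #P-hard, even for $d=8$, $r=1$ and cubic objectives, with the lower-level solution supplied. No algorithm approximates it in time $\operatorname{poly}(s,L)$ unless $\mathrm P=\mathrm P^{\#\mathrm P}$.*

*(b) Assume ETH. Let $n,r,L$ and $d\ge8$ be any functions of $N$, computable in time $2^{o(N)}$, with $100N\le E=O(N)$ and $\log(dL)=o(N)$. No algorithm handles the instances of fan-in 2 within these bounds in time $\operatorname{poly}(s,L)\,2^{o(E)}$.*

*(c) Assume ETH. There is a constant $\kappa_0$ such that, for every fixed $r$ and $\kappa\ge\max\{r,\kappa_0\}$, the infimum of the exponents $\gamma$ for which time $O(s^\kappa\varepsilon^{-\gamma})$ suffices at memory $r$ is $\Theta(r/\kappa)$. The constants in $\Theta$ are absolute.*

Part (b) shows that each of the three terms in $E$ is necessary. Some bound on the coupling is necessary too.

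**Proposition 4.4.** *For coupling $4$, memory $1$, fan-in $2$ and $d=8$, approximating $F_1'(0)$ within $1/3$ is #P-hard. This holds even when $\frac34I\preceq\nabla_k^2F_k\preceq\frac54I$ everywhere for all $k\ge2$.*

### 4.2 Convergence Analysis

#### 4.2.1 Convergence for Analytic Objectives

**Theorem 4.5.** *In a weakly coupled hierarchy of any depth, every best response is unique and interior, and $\frac34I\preceq\nabla_k^2F_k\preceq\frac54I$ on the feasible set. Let $x_1^{(0)}\in S_1$ and $x_1^{(j+1)}=x_1^{(j)}-g^{(j)}$, where $\|g^{(j)}-\nabla F_1(x_1^{(j)})\|\le\varepsilon\le1/4$. Then the iterates are feasible, and*
$$\|x_1^{(j)}-x_1^*\|\le4^{-j}+\tfrac43\varepsilon .$$

#### 4.2.2 Convergence for General Smooth Objectives

Each level consumes one derivative, while fading memory damps derivatives of high order. The next theorem locates the balance between these effects.

Call a hierarchy *$(q,\delta)$-smooth with memory $r$* if each $\varphi_k$ is $C^\infty$ near $S=\prod_jS_j$ and
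$$|D^m\varphi_k(x)[\xi^1,\dots,\xi^m]|\le\delta\,m!\,q^{m(m-1)/2}$$
for all $m\ge1$, all $x\in S$, and all directions with $\|\xi^i_j\|\le R_{kj}$.

**Theorem 4.6.**

*(a) If $1\le q<2^{1/r}$, there is $\delta=\delta(q,r)>0$ such that the conclusions of Theorem 4.5 hold for every $(q,\delta)$-smooth hierarchy with memory $r$, at every depth.*

*(b) If $q>2^{1/r}$, then for every $\delta>0$ and all large $n$ there is a $(q,\delta)$-smooth hierarchy of $n$ scalar levels with memory $r$ whose reduced objectives are not all strictly convex in their own variables.*

In particular, no positive bound on a fixed number of derivatives, however small, guarantees convexity at every depth.

## 5 Related Work

Our starting point is the recursion and the complexity question of Gu and Chen [10]. The other closest work is that of Sato et al. [17], whose bound is exponential in $n$ and concerns an unrolled surrogate. Betty [6] composes approximate best-response Jacobians along a dataflow graph. Wang and Ma [21] prove first-order guarantees for chains in which each lower-level objective involves only its own decision and the preceding one, so followers do not anticipate one another.

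In dynamic games, higher derivatives of policies are regarded as intractable and are discarded [13, 14, 15]. Our results quantify this difficulty for multilevel problems and give a method with a prescribed error. Earlier hardness results for multilevel and bilevel programs [5, 12, 18] use nonconvex reduced problems. In Theorem 4.2, every reduced problem is strongly convex.

Several of our tools come from elsewhere:

- Truncating a series in an artificial parameter follows Barvinok [2]. The connected-set enumeration behind the exponent $\Delta L$ follows Patel and Regts [16].
- Trying every offset of a periodic cut is Baker's shifting technique [1]. We apply it to the terms of a series and add the selection rule that counts each term once.
- Lemma 3.2 combines nested optimality systems, as in [13, 14], with the Baur–Strassen theorem [3].
- The encoding of counting problems in coefficients of products goes back to Valiant's work on the permanent [20].
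- The weights in Theorem 4.6 are the $q$-Gevrey weights used for $q$-difference equations [4]. The proof uses the classical method of majorants.

## 6 Conclusion

**Summary.** Under weak coupling, deep hierarchies stay strongly convex. With bounded memory or bounded fan-in, they can be differentiated and solved in time polynomial in the input length and $1/\varepsilon$. For bounded fan-in, the optimal exponent under ETH is $\Theta(\min\{n,L,\sqrt{rL\log 2d}\})$.

**Limitations and Future Directions.** Weak coupling is a real restriction; for instance, the oligopoly example of [10] does not satisfy it. The running times concern polynomial objectives, the lower bounds are conditional, and we have run no experiments. Our bounds need not match when the fan-in is unbounded and $r\log 2d>L$. The critical case $q=2^{1/r}$ of Theorem 4.6 also remains open.

## Appendix A: Theoretical Proofs

Except in the proof of Theorem 4.6, $\delta=1/64$.

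### The proof of Lemma 3.1 and Theorem 4.5

Let $\mathbb B$ be the product of the open complex unit balls. The product $Z_{jk}$ has at most $\lceil(k-j)/r\rceil$ factors. Hence $\psi_k$ is holomorphic, with $|\psi_k|\le\delta$, for $x\in\mathbb B$ and $|z_c|<2$.

Suppose that $X_k$ is holomorphic in $(x_{\le k},t,z)$ for $\|x_j\|<1$ and $(t,z)$ in the polydisc, and takes values in $\mathbb B$. This holds for $k=n$. Then $|\Psi_k|\le\delta$. For $\|x_k\|\le1/2$, Cauchy's estimates on discs of radius $1/2$ and bidiscs of radius $1/4$ in the variable $x_k$ give
$$\|\nabla_k\Psi_k\|\le2\delta=\tfrac1{32},\qquad\|\nabla_k^2\Psi_k\|\le16\delta=\tfrac14.\tag{4}$$

So $y\mapsto-t_k\nabla_k\Psi_k(x_{<k},y)$ maps the closed complex ball of radius $1/2$ into the ball of radius $1/16$, with Lipschitz constant $1/2$. Its iterates from zero converge uniformly in $(x_{<k},t,z)$. The fixed point $h_k$ is therefore holomorphic on the whole domain of these variables, and $X_{k-1}$ satisfies the induction hypothesis. The bound on $G$ is (4) for $k=1$.

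Now take $t=z=\mathbf 1$ and real arguments, so that all iterates are real. Suppose that (1) and (2) define the same $X_k$. Then $F_k=\frac12\|x_k\|^2+\Psi_k$, and (4) gives the Hessian bounds. The fixed point is an interior stationary point of a strongly convex function, so it is the unique minimizer. By induction, (1) and (2) agree at all levels.

Finally, an exact gradient step is $x_1\mapsto-\nabla\Psi_1(x_1)$. By (4), it has values of norm at most $1/32$ and contracts by $1/4$. Adding an error of at most $\varepsilon$ per step gives feasibility and the stated rate. ∎

### The proof of Lemma 3.2

For $k=m,\dots,0$ we construct a system
$$w=P_k(x_{\le k},w)$$
with coefficients in $J$. The vector $w$ will include $x_{k+1},\dots,x_m$. In the unique solution $w_k(x_{\le k})$, those entries will agree with $X_k$. For $k=m$ the system is empty.

Given $P_k$, introduce a vector $\mu$ of the same length as $w$, and put
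$$\Lambda=t_k\psi_k(x_{\le k},w)+\mu^\top P_k(x_{\le k},w).$$
The next system has unknowns $(x_k,w,\mu)$ and equations
$$x_k=-\nabla_{x_k}\Lambda,\qquad w=\nabla_\mu\Lambda,\qquad\mu=\nabla_w\Lambda .$$
Its coefficients lie in $J$.

The second equation gives $w=w_k(x_{\le k})$. The matrix $\partial_wP_k$ is nilpotent, so the third gives $\mu=(I-\partial_wP_k)^{-\top}t_k\nabla_w\psi_k$. Differentiating the identity $w_k=P_k(x_{\le k},w_k)$ gives $\partial_{x_k}w_k=(I-\partial_wP_k)^{-1}\partial_{x_k}P_k$. Therefore
$$\nabla_{x_k}\Lambda=t_k\nabla_{x_k}\psi_k+t_k(\partial_{x_k}w_k)^\top\nabla_w\psi_k=t_k\nabla_k\Psi_k .$$
The first equation thus says $x_k=h_k$, as required.

The Baur–Strassen construction [3] turns a division-free circuit for a polynomial into one for all its first partial derivatives, increasing the size by a constant factor. The circuit sizes therefore satisfy $M_{k-1}=O(M_k+M)$, so $M_0=2^{O(m)}M$. Iterating $w\leftarrow P_0(w)$ a total of $L+1$ times gives the formal solution. ∎

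### Extracting Taylor coefficients from formal solutions

The next two proofs use the following observations.

Over $\mathbb C[t,z]/(t_2,\dots,t_n)^{L+1}$, the formal maps $X_k$, $k\ge1$, are the degree-$L$ Taylor polynomials in $t$ of the holomorphic maps. Indeed, suppose this holds for $X_k$. The Taylor polynomial of $h_k$ then solves the formal fixed-point equation in the algebra of truncated series with holomorphic coefficients, where the solution is unique.

Fix a coordinate vector $e\in\mathbb R^{d_1}$. Adjoin an element $\eta$ with $\eta^2=0$, and substitute $x_1=a+\eta e$ in every $\psi_k$. Level 1 then has no variable left, and the $\eta$-coefficient of $\psi_1(X_0)$ is the truncated series of $e^\top G$. We repeat the computation for each $e$.

To control bit lengths, let $D$ be a common denominator of the substituted polynomials, with $\log D\le\operatorname{poly}(s)$. Replacing each $\psi_k$ by $D\psi_k$ makes the data integral and multiplies output coefficients of $t$-degree $m$ by $D^{m+1}$.

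We only extract coefficients of functions obtained from $e^\top G$ by identifying variables or setting them to 0 or 1. By Lemma 3.1, these coefficients have modulus at most 1. After scaling they are integers of modulus at most $D^{L+1}$. Since we use only ring operations, we may work over
$$\mathbb K=\mathbb Z/(2D^{L+1}+1)\mathbb Z$$
and recover them exactly. An operation in $\mathbb K$ takes time $\operatorname{poly}(s,L)$.

### The proof of Lemma 3.3

We must compute $\psi_1(X_0)$ over
$$\mathcal A=\mathbb K[t,u_0,\dots,u_\nu,\eta]\big/\big(t^{L+1},\,u_0^{p+1},\,u_1^{L+1},\dots,u_\nu^{L+1},\,\eta^2\big).$$
Let $k_1<\dots<k_M$ be the levels $cr<n$ with $c\equiv i\pmod\ell$, and put $k_0=0$ and $k_{M+1}=n$. Block $m$ consists of the levels in $(k_m,k_{m+1}]$. It has at most $r\ell$ levels.

*The rings at the cuts.* Fix $m$, and give each scalar variable of block $m'<m$ the weight $m-m'$. Let $\mathcal A_m\subset\mathcal A[x_{\le k_m}]$ be the $\mathbb K$-span of the monomials whose $u_0$-exponent is at least the total weight of their $x$-variables. This is a subring, and $\mathcal A_0=\mathcal A$.

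A nonzero monomial of $\mathcal A_m$ has total weight at most $p$, and there are at most $r\ell d$ variables of each weight. With $\theta=1/(2d)$, the number of possible $x$-parts is at most
$$\theta^{-p}\prod_{\omega\ge1}(1-\theta^\omega)^{-r\ell d}\le\theta^{-p}\exp(4\theta r\ell d)=(2d)^p\exp(2r\ell).$$
So $\mathcal A_m$ has at most
$$\rho=2(L+1)^{\nu+2}(2d)^p\exp(2r\ell)$$
monomials. A ring operation on explicit lists of monomials takes time $\operatorname{poly}(s,L,\rho)$.

*The backward pass.* Let $H_m$ denote the entries of $X_{k_m}$ belonging to levels after $k_m$. If $j$ lies in block $m'<m$ and $k>k_m$, then $Z_{jk}$ is divisible by $u_0^{m-m'}$. Hence $\psi_k\in\mathcal A_m[x_{>k_m}]$ for every $k>k_m$. Since $H_m$ is the formal solution of these levels, its entries lie in $\mathcal A_m$.

We compute $H_m$ from $H_{m+1}$, starting with the empty vector $H_{M+1}$. Each monomial of $\mathcal A_{m+1}$ is a monomial of $\mathcal A_m$ times at most $p$ variables of block $m$. The objectives
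$$\psi_k(x_{\le k_{m+1}},H_{m+1}),\qquad k_m<k\le k_{m+1},$$
viewed as polynomials in the variables of block $m$, therefore have a circuit over $\mathcal A_m$ of size $\operatorname{poly}(s,L,\rho)$.

By (2), their formal solution gives the responses of that block. Lemma 3.2 computes it in time $2^{O(r\ell)}\operatorname{poly}(s,L,\rho)$. Substituting these responses in $H_{m+1}$ gives the remaining entries of $H_m$.

After at most $n$ blocks we have $H_0=X_0$, and we evaluate $\psi_1(H_0)$. The bound on $\rho$ gives the stated running time. ∎

### The proof of Theorem 4.1

We prove each of the three exponents and run the algorithm with the smallest bound.

*The exponent $r+\sqrt{rL\log 2d}$.* Every term of (3) selects exactly one leaf, and its load at that leaf is at most $p$. Algorithm 1 therefore returns exactly $a+\sum_{|\beta|+|\alpha|\le L}g_{\beta,\alpha}$. Its choice of $\ell\le 2L$ gives
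$$r\ell\le r+2\sqrt{rL\log 2d},\qquad p\log 2d\le\log 2d+\sqrt{rL\log 2d},\qquad\nu\log 2L\le(\log 2L)^2=O(\sqrt L).$$
Now apply Lemma 3.3 and $d\le s$.

*The exponent $n$.* Set $z=\mathbf 1$ and every $t_k=t$. Apply Lemma 3.2 to the whole hierarchy over $\mathbb K[t,\eta]/(t^{L+1},\eta^2)$.

*The exponent $\Delta L$.* Set $z=\mathbf 1$ and write $G=\sum g_\beta t^\beta$. Draw an arc $k\to j$ when $\varphi_k$ involves $x_j$. Call $T\subset\{2,\dots,n\}$ *rooted* if all its elements are reachable from 1 within $T\cup\{1\}$. We claim that $g_\beta=0$ unless $T=\operatorname{supp}\beta$ is rooted.

Set $t_k=0$ for $k\notin T$, and let $U$ be the unreachable part of $T$. We show by downward induction that the entries of $X_k$ outside $U$ involve no $x_j$ or $t_j$ with $j\in U$. There are three cases when eliminating level $k\ge2$.

- If $k\in U$, those entries do not involve $x_k$ and are unchanged.
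- If $k\notin T$, then $h_k=0$.
- If $k\in T\setminus U$, then $\varphi_k$ involves no level in $U$. So $\Psi_k$ and $h_k$ involve none of these variables.

Since $\varphi_1$ involves no level in $U$, the restricted $G$ is independent of every $t_j$ with $j\in U$. This proves the claim.

A rooted set of size at most $L$ is determined by a breadth-first search that asks at most $\Delta(L+1)$ membership questions. Thus there are at most $2^{\Delta(L+1)}$ such sets, and they can be listed with polynomial overhead.

For a set $V$ of at most $L$ lower levels, let $\Sigma(V)$ be the sum of $g_\beta$ over $\operatorname{supp}\beta\subset V$ and $|\beta|\le L$. Lemma 3.2 computes it in time $2^{O(L)}\operatorname{poly}(s)$, after fixing the other lower levels at zero. By inclusion–exclusion,
$$\sum_{|\beta|\le L}g_\beta=\sum_{\substack{T\text{ rooted}\\|T|\le L}}\ \sum_{V\subset T}(-1)^{|T\setminus V|}\,\Sigma(V).$$
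The total time is $2^{O(\Delta L)}\operatorname{poly}(s)$.

*The solution.* To compute a coordinate $\xi$ of $x^*$, add a scalar level $x_0$ on top, with $\varphi_0=\delta x_0\xi$. This preserves the coupling, memory and fan-in. No other objective involves $x_0$, so the new hypergradient at zero is $\delta\xi^*$. Compute it with $L+6$ in place of $L$. ∎

### The proof of Theorem 4.2

We first give the construction with a free parameter $b$.

**Lemma A.1.** *Let a restricted formula have length $N$ and $W$ satisfying assignments. For any $r\ge1$ and $1\le b\le N$, one can construct in time $\operatorname{poly}(N)8^b$ a weakly coupled hierarchy with at most $6N$ levels, dimension at most $8^b$, memory $r$, fan-in 2 and degree at most 3. It satisfies Theorem 4.2(b), and*
$$F_1'(0)=-\sigma W,$$
*where $\sigma$ is a known power of two with $\log(1/\sigma)\le57N+24N^2/(rb)$.*

*Proof.* **Step 1: counting as a coefficient.** Give each occurrence $i$ an indeterminate $y_i$. For each variable of the formula and each clause $C$, respectively, form the factors
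$$\prod_{i\text{ a positive occurrence}}y_i+\prod_{i\text{ a negative occurrence}}y_i,\qquad\qquad\sum_{T\subsetneq C}\ \prod_{i\in T}y_i .$$
Choosing one term from each variable factor specifies an assignment and marks its true occurrences. The clause factors can supply exactly the remaining occurrences if and only if every clause is satisfied, and then in one way. The coefficient of $y_1\cdots y_N$ in the product of all factors is therefore $W$.

There are at most $2N$ factors. Divide them into $m\le\lceil2N/b\rceil\le\min\{2N,3N/b\}$ nonempty groups of at most $b$ factors. Group $g$ involves a set $I_g$ of at most $3b$ indices, and each index belongs to at most two such sets.

Let $Q_g$ be the multilinear part of the product in group $g$. Write
$$Q_g=v_g^\top\bigotimes_{i\in I_g}(1,y_i).$$
The coefficients of each factor are nonnegative and sum to at most 7, so $\|v_g\|\le8^b$. Discarding non-multilinear monomials does not affect the coefficient of $y_1\cdots y_N$. Thus $Q=\prod_gQ_g$ satisfies $\partial_1\cdots\partial_NQ(0)=W$.

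**Step 2: the hierarchy.** The scalar leader $x_1$ comes first. For $i=1,\dots,N$, we then place a scalar level $y_i$, followed by one *register* for each group with $i\in I_g$. At the end we place one scalar *accumulator* per group. There are at most $1+3N+m\le6N$ levels. Write $y_{N+1}$ for the last accumulator. The interactions are as follows.

- The leader has $\varphi_1=-\delta y_1$, and level $y_i$ has interaction $-\delta y_{i+1}$.
- Let level $k$ be the register for $(g,i)$, and let $k'$ be the preceding register of group $g$. Then
$$\varphi_k=-\sigma_k\,x_k^\top\big(x_{k'}\otimes(1,y_i)\big),\qquad\sigma_k=\frac{\delta}{8R_{kk'}}.$$
For the first register of a group, replace both $x_{k'}$ and $R_{kk'}$ by 1.
- Let level $k$ be the accumulator of group $g$. Let $k'$ be the preceding accumulator, or the leader if $g=1$. Let $k''$ be the last register of group $g$. Then
$$\varphi_k=-\sigma_k\,x_kx_{k'}\,v_g^\top x_{k''},\qquad\sigma_k=\frac{\delta}{8^bR_{kk'}R_{kk''}}.$$

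A register lies at most two levels after its $y_i$. On the domain of Definition 2.1 we therefore have $\|(1,y_i)\|\le\sqrt{17}<8$. By Cauchy–Schwarz, every $|\varphi_k|\le\delta$ on its domain. The bounds on degree, fan-in, dimension and construction time are immediate.

**Step 3: the hypergradient.** The objectives of registers and accumulators involve no later levels. Their responses are exactly
$$\sigma_k\,x_{k'}\otimes(1,y_i)\qquad\text{and}\qquad\sigma_k\,x_{k'}\,v_g^\top x_{k''},$$
respectively. Let $\bar\sigma$ be the product of all the $\sigma_k$. When all these levels respond optimally, the last accumulator equals
$$Y_{N+1}(x_1,y)=\bar\sigma\,x_1Q(y).$$

Let $Y_i(x_1,y_{<i})$ be the response of level $y_i$ when all earlier registers have responded optimally. Those registers do not depend on $y_i$, so $Y_i$ minimizes $\frac12y_i^2-\delta Y_{i+1}(x_1,y_{\le i})$. By Lemma 3.1 and Theorem 4.5, it is smooth and satisfies
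$$Y_i=\delta\,(\partial_{y_i}Y_{i+1})(x_1,y_{<i},Y_i).\tag{5}$$

Downward induction gives $Y_i(0,\cdot)\equiv0$. At $x_1=0$, all the $y_i$ and all accumulators are therefore zero, the registers are explicit, and each lower reduced Hessian is the identity. This is Theorem 4.2(b).

Differentiate (5) in $x_1$ at zero. Since $\partial_{y_i}^2Y_{i+1}(0,\cdot)\equiv0$, we get
$$\partial_{x_1}Y_i(0,y_{<i})=\delta\,\partial_{y_i}\partial_{x_1}Y_{i+1}(0,y_{<i},0).$$
Hence $Y_1'(0)=\delta^N\bar\sigma W$. Thus $F_1'(0)=-\sigma W$ with $\sigma=\delta^{N+1}\bar\sigma$.

**Step 4: the scale.** For $j<k$ we have $\log R_{kj}\le1+(k-j)/r$. The distances in the $\sigma_k$ telescope along $m+1$ chains. Each group has one chain, running through its registers to its accumulator. One further chain runs from the leader through the accumulators. Each chain has total length at most $6N$.

There are at most $2N$ registers, and $m+1\le4N/b$. Therefore
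$$\log\frac1\sigma\le6(N+1)+10\cdot2N+m(8+3b)+\frac{6N(m+1)}r\le57N+\frac{24N^2}{rb}.\qquad∎$$

We now prove the theorem. If
$$L\ge60N+24N^2/(rb),\tag{6}$$
then $2^{-L}\le\sigma/8$, so rounding recovers $W$ from the approximate hypergradient. By Theorem 4.5, $x_1^*=0$ when $W=0$, and $|x_1^*|\ge4\sigma/5$ otherwise. This gives (c).

Choose $b=\min\{N,\lfloor\log_8d\rfloor\}$. Then $6N\le n$ and $8^b\le d$, which gives (a). It remains to check (6). If $b=N$, its right side is at most $84N\le L$. Otherwise $\log 2d\le7b$, and its right side is at most
$$60N+\frac{168N^2}{r\log 2d}\le0.6L+0.0168L<L.\qquad∎$$

### The proof of Corollary 4.3

(a) Apply Lemma A.1 with $b=r=1$. Condition (6) holds with $L=O(N^2)$.

(b) The instance of Theorem 4.2 is built in time $2^{o(N)}$ and has $s,L\le2^{o(N)}$. Such an algorithm would decide restricted formulas in time $2^{o(N)}$.

(c) For the upper bound, choose constants $\kappa_0$ and $C$ such that Theorem 4.1 gives time $O\big((sL)^{\kappa_0/2}2^{C(r+\sqrt{rL\log 2d})}\big)$. We have
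$$C\sqrt{rL\log 2d}\le\frac\kappa2\log 2d+\frac{C^2rL}{2\kappa}.$$
Since $d\le s$ and $r,\kappa$ are fixed, every $\gamma>C^2r/(2\kappa)$ is achievable.

For the lower bound, use Lemma A.1 with $b=\lceil c_0N/(12\kappa)\rceil$. Then $s^\kappa\le\operatorname{poly}(N)\,2^{c_0N/4}$. Since $\kappa\ge r$, the least integer $L$ satisfying (6) obeys
$$L\le61N+\frac{288\kappa N}{c_0r}\le\frac{349\kappa N}{c_0r}.$$
If $\gamma\le c_0^2r/(1400\kappa)$, then $2^{\gamma L}\le2^{c_0N/4}$. Restricted formulas could then be decided in time $\operatorname{poly}(N)\,2^{c_0N/2}$, contradicting ETH. ∎

### The proof of Proposition 4.4

Take the instance of Lemma A.1 with $b=r=1$, and write $\sigma=2^{-K}$, where $K=O(N^2)$. Directly after the leader, insert scalar levels $w_1,\dots,w_K$ with interactions $-4w_jw_{j+1}$, where $w_{K+1}=y_1$. Change the leader's interaction to $-\delta w_1$. Multiply the interaction of the first accumulator by $2^{-K}$, which compensates for its increased distance from the leader.

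The original lower levels do not involve the $w_j$. They remain weakly coupled, and Step 3 applies with $\bar\sigma$ replaced by $2^{-K}\bar\sigma$.

The response $w_{j+1}$ does not depend on $w_j$. So level $w_j$ has reduced Hessian 1 and plays the projection of $4w_{j+1}$ onto $[-\frac12,\frac12]$. Near $x_1=0$ no projection is active, and $w_1=4^Ky_1$. Hence
$$F_1'(0)=-4^K2^{-K}\sigma W=-W.\qquad∎$$

### The proof of Theorem 4.6

**(a)** Put $\lambda=2^{-1/r}$ and $\omega_m=q^{m(m-1)/2}$. For a smooth map $M$ between normed spaces, define
$$[M](\tau)=\sum_{m\ge1}\frac{\sup\|D^mM\|}{m!\,\omega_m}\,\tau^m,$$
where the supremum is over the feasible set. Write $\ll$ for coefficientwise inequality.

If $m_1+\dots+m_j=m$ with every $m_i\ge1$, then $\binom j2+\sum_i\binom{m_i}2\le\binom m2$. Hence $\omega_j\prod_i\omega_{m_i}\le\omega_m$, and Faà di Bruno's formula gives
$$[M\circ M']\ll[M]\circ[M'].\tag{7}$$

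At level $k$, use the norm $|\xi|_k=\max_j\lambda^{\max\{k-j,0\}}\|\xi_j\|$, both for full vectors and for their first $k$ blocks. The hypothesis gives $[\varphi_k]\ll\delta\tau/(1-\tau)$. Write $X_k=(\mathrm{id},Y_k)$, and give the target of $Y_k$ the norm $\max_{j>k}\|\xi_j\|$.

Choose $\theta\in(\lambda,1/q)$ and put $C=4\sum_{m\ge1}(m+1)(q\theta)^m$. Take $\delta\le1/256$ so small that
$$C\delta<\tfrac14\min\{\theta-\lambda,\ 1-\theta\}.$$
We prove by downward induction that $Y_k$ is smooth and $[Y_k](1/4)\le1/4$. This is trivial for $k=n$.

Let $\Phi_k=\varphi_k\circ X_k$. Since $[X_k](1/4)\le1/2$, inequality (7) gives $[\Phi_k](1/4)\le\delta$. Thus
$$\|D^m\Phi_k\|\le\delta\,4^m\,m!\,\omega_m.\tag{8}$$
In particular, $\|\nabla_k\Phi_k\|\le4\delta\le1/64$ and $\|\nabla_k^2\Phi_k\|\le32q\delta\le1/4$.

The map $-\nabla_k\Phi_k$ therefore contracts $S_k$ into its interior. Its fixed point is the unique response $h_k$. By the implicit function theorem and compactness, $h_k$ is smooth and each of its derivatives is bounded.

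Since $\omega_{m+1}=q^m\omega_m$, inequality (8) also gives $[\nabla_k\Phi_k](\theta/4)\le C\delta$. Consider $\Gamma=(\mathrm{id},h_k)$ as a map from the norm $|\cdot|_{k-1}$ to the norm $|\cdot|_k$. Then $[\Gamma]\ll\lambda\tau+[h_k]$.

By (7) and the identity $h_k=-\nabla_k\Phi_k\circ\Gamma$, every partial sum $P$ of $[h_k]$ satisfies
$$P(\tau)\le[\nabla_k\Phi_k]\big(\lambda\tau+P(\tau)\big)\qquad(\tau\ge0).$$
If $\lambda\tau+P(\tau)=\theta/4$ for some $\tau\le1/4$, then $P(\tau)\le C\delta<(\theta-\lambda)/4$, a contradiction. By continuity, $\lambda\tau+P(\tau)<\theta/4$ on $[0,1/4]$. It follows that $[h_k](1/4)\le C\delta$ and $[\Gamma](1/4)\le\theta/4$.

Finally, $Y_{k-1}=(h_k,Y_k\circ\Gamma)$, and $[Y_k]$ has no constant term. Therefore
$$[Y_{k-1}](1/4)\le C\delta+[Y_k](\theta/4)\le C\delta+\theta/4\le1/4.$$
This completes the induction. We have established the bounds (4) on the real feasible set, so the conclusions of Theorem 4.5 follow as before.

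**(b)** We may assume $\delta\le1$. Take $\varphi_k=-\delta x_{k+1}$ for $k<n$, and $\varphi_n=-x_n\,g(x_{<n})$, where
$$g=A\sin^n\Big(\frac{q^n}{n^2}\sum_{j<n}\frac{x_j}{R_{nj}}\Big),\qquad A=\frac\delta2\,q^{-n(n+1)/2}.$$
Expanding $\sin^n$ into exponentials shows that $|D^mg|\le Aq^{nm}$ in admissible directions. For $m\ge1$ we therefore have
$$|D^m\varphi_n|\le2mAq^{nm}\le\delta\,m!\,q^{m(m-1)/2},$$
because $(m-n)(m-n-1)\ge0$. The hierarchy is thus $(q,\delta)$-smooth.

Suppose that all reduced objectives are strictly convex in their own variables. We claim that, for $2\le k\le n$, the response $h_k$ is smooth near the origin and
$$h_k(x_{<k})=\delta^{n-k}(\partial_k\cdots\partial_{n-1}g)(x_{<k},0)+O(\|x_{<k}\|^{k+1})=O(\|x_{<k}\|^k).$$
For $k=n$ this holds because $h_n=g$.

For $2\le k<n$ we have $F_k=\frac12x_k^2-\delta h_{k+1}$, where $h_{k+1}$ vanishes to order $k+1\ge3$. The implicit function theorem gives a smooth stationary point near zero, and convexity identifies it with $h_k$. From $h_k=\delta\,\partial_kh_{k+1}(x_{<k},h_k)$ we get $h_k=O(\|x_{<k}\|^k)$. Replacing the last argument by zero changes the right side by $O(\|x_{<k}\|^{2k-1})$. Since $2k-1\ge k+1$, the claim follows.

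The case $k=2$ now gives
$$1-F_1''(0)=\delta^{n-1}\,\partial_1^2\partial_2\cdots\partial_{n-1}g(0)=\frac{\delta^{n-1}A\,n!\,(q^n/n^2)^n}{R_{n1}\prod_{j<n}R_{nj}}\ \ge\ \big(q\,2^{-1/r}\big)^{n(n-1)/2}\,2^{-O(n\log n)},$$
where the implied constant depends on $\delta$. Since $q>2^{1/r}$, the right side tends to infinity. Thus $F_1''(0)<0$ for all large $n$, a contradiction. ∎
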